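# BRANCH-FREE APPROXIMATION OF CONTINUOUS SEMIALGEBRAIC FUNCTIONS ON COMPACT SETS IN $O(\log\log(1/\epsilon))$ OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamically weighted Halley (DWH) iteration computes the polar factor of a matrix of condition number at most $\kappa$ to accuracy $\epsilon$ in $O(\log\log(\kappa/\epsilon))$ steps, which can be fixed in advance. We show that, in exact arithmetic, this behavior is general. Suppose that a function on a cube is computed by an algorithm of size $T$ that uses arithmetic, sign tests, and exact zeros of polynomials. Then a fixed list of $T^{O(1)}\log\log(1/\delta\epsilon)$ arithmetic operations, with no tests, returns at every point of a smaller cube a number that lies, up to $\epsilon$, between the extreme values of the function within distance $\delta$. Consequently, every continuous semialgebraic function on a compact set can be approximated uniformly with $O(\log\log(1/\epsilon))$ operations, where the constant depends on the function. This order is optimal whenever the function fails to be rational on some segment. As an application, the sign function of a real nonsymmetric $n\times n$ matrix, with bounded entries and resolvent norm at most $\kappa$ on the imaginary axis, is computed without branching in $n^{O(1)}\log\log(\kappa/\epsilon)$ scalar operations. Every fixed rational matrix iteration needs $\Omega(\log\kappa)$ matrix operations for this problem.

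**Key words.** Halley's iteration, dynamical weighting, branch-free algorithms, semialgebraic functions, matrix sign function

**AMS subject classifications.** 65Y20, 65F60, 41A20, 14P10

## 1. Introduction.

We consider the approximation of a function $f$ of $N$ real variables by a *rational program*, that is, a fixed list of additions, subtractions, multiplications, and divisions applied to the data and to stored constants. Such a program never pivots, deflates, or tests for convergence.

Our motivation comes from the polar decomposition. To avoid the communication caused by pivoting, Nakatsukasa, Bai, and Gygi [15] introduced the dynamically weighted Halley (DWH) iteration. Once the matrix is normalized, its weights depend only on a bound $\kappa$ for the condition number. It reaches accuracy $\epsilon$ in $O(\log\log(\kappa/\epsilon))$ steps, and six steps suffice in double precision. The scaled Newton iteration of Byers and Xu [5] has the same order. It is natural to ask which other problems can be solved in this way.

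The known examples are special. Nakatsukasa and Freund [16] explained the DWH iteration by a composition law for Zolotarev's functions. Gawlik and Nakatsukasa [8] obtained the order $\log\log(1/\epsilon)$ for $x^{1/p}$ on $[0,1]$. Boullé, Nakatsukasa, and Townsend [4] obtained it for $\max(x,0)$, and hence for fixed networks of maxima and affine maps. For a general algebraic function, Newton's method has this order near a simple root, but not uniformly as roots coalesce. Renegar [18] attained it for the zeros of all polynomials of a fixed degree, by an algorithm that branches.

The closest results on removing branches concern discrete data. Mamino [13] showed that, for Boolean inputs, fixed semialgebraic operations defined over the rationals can be simulated in polynomial time by arithmetic and tests. Recently, Meiburg [14, Lemma 25 and Theorem 17] used a rational sign iteration of doubly logarithmic length to replace all sign tests in an integer computation by one final test. The use of rational functions for such a purpose goes back to [1]. In an integer computation, a nonzero argument of a test has modulus at least one. Real data have no such gap, and the same substitution can fail at perfectly conditioned inputs.

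In this paper, we remove both the tests and the root extractions from an arbitrary algorithm with real inputs. Let $f$ be computed on $[-2,2]^N$ by an algorithm of size $T$ that starts from the data and the constant 1 and uses arithmetic, sign tests, and exact zeros of polynomials. We prove (Theorem 4.4) that there is a rational program $R$ with $T^{O(1)}\log\log(4/\delta\epsilon)$ operations such that

$$\inf_{\|y-x\|_\infty\le\delta}f(y)-\epsilon\;\le\;R(x)\;\le\;\sup_{\|y-x\|_\infty\le\delta}f(y)+\epsilon\qquad\text{for all }x\in[-1,1]^N. \tag{1.1}$$

Thus the accuracy is governed by the conditioning of the problem alone. Ties and multiple roots inside the original algorithm play no role.

We deduce (Theorem 5.1) that the operation count $O(\log\log(\kappa/\epsilon))$ holds for every continuous semialgebraic function on a bounded set. Here $\kappa$ is any continuous semialgebraic condition number with compact sublevel sets, and the constant depends on the problem. The dependence on $\epsilon$ is optimal unless the function is rational on every segment of its domain. For eigenvalue problems and for the nonsymmetric matrix sign function, the constant is polynomial in the dimension.

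All results concern exact scalar arithmetic. The constants are large, and we make no claim about numerical stability or practical speed.

The rest of the paper is organized as follows. Section 2 fixes the model and reviews the DWH iteration. In section 3, we remove tests by taking the median of $2N+1$ shifted computations. In section 4, we derive a dynamically weighted root finder whose number of tests is independent of the accuracy, and we prove the main theorem. Section 5 treats semialgebraic functions and gives examples, and section 6 concludes. The lower bound is proved in Appendix A.

Throughout, $B_1=[-1,1]^N$, $B_2=[-2,2]^N$, and

$$\mu_k=2^{2^k},\qquad L(\eta)=\log_2\log_2(4/\eta)\quad(0<\eta\le1).$$

Note that $L(\eta)\ge1$, that $L(\eta\eta')\le1+\max\{L(\eta),L(\eta')\}$, and that $L(\eta^m)\le L(\eta)+\log_2m$ for $m\ge1$. When we say that a program approximates a function on a set, we require that it never divide by zero there.

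## 2. Algorithms and Halley's iteration.

### 2.1. The model.

An *algorithm* with input $x\in\mathbb R^N$ is a finite list of steps, each of which produces a real value. The first $N+1$ values are $x_1,\dots,x_N$ and $1$. Each later step is one of the following.

(a) An *arithmetic step* applies $+$, $-$, $\times$, or $\div$ to two earlier values.

(b) A *test* returns $\operatorname{sign}(v)\in\{-1,0,1\}$ for an earlier value $v$.

(c) A *root step of degree $d$* takes earlier values $c_0,\dots,c_{d-1}$. For a fixed $k$, it returns the $k$th smallest of the real parts of the zeros of $z^d+c_{d-1}z^{d-1}+\dots+c_0$, counted with multiplicity.

The output is the last value. The *size* is the number of steps, where a root step of degree $d$ is counted $d$ times. We require that no division by zero occur for $x\in B_2$.

A branch is expressed by evaluating both sides and selecting $\theta u+(1-\theta)v$, where $\theta\in\{0,1\}$ is formed from tests. A division on the unused side is given the divisor 1. In this standard way, a conventional algorithm with polynomially many operations and comparisons becomes an algorithm of polynomial size [2].

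Root steps provide all complex zeros of a real monic polynomial $p$. The real parts come from $p$, the imaginary parts come from $p(iz)p(-iz)$, and tests determine which combinations are zeros.

A root step is Hölder continuous. If two coefficient vectors have entries bounded by $\Lambda\ge1$ and differ by at most $e$ in each entry, then by Ostrowski's theorem [17, Appendix A] the zeros can be matched to within

$$4d\Lambda e^{1/d}. \tag{2.1}$$

The values of the root step therefore differ by at most the same amount.

### 2.2. The DWH iteration with integer weights.

The optimal DWH weights in [15] satisfy $b=(a-1)^2/4$ and $c=a+b-1$. Writing $a=2r+1$, we obtain the mapping functions

$$g_r(x)=x\,\frac{2r+1+r^2x^2}{1+(r^2+2r)x^2},\qquad 1\mp g_r(x)=\frac{(1\mp x)(1\mp rx)^2}{1+(r^2+2r)x^2}. \tag{2.2}$$

Halley's iteration is the case $r=1$. We need the following known convergence estimate, and we include a short proof.

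**LEMMA 2.1** (cf. [15, 16]). *For every $K\ge1$, there is a rational program with $O(K)$ operations computing an odd function $S_K$ such that $0\le S_K\le1$ on $[0,1]$ and $1-S_K\le1/\mu_K$ on $[1/\mu_K,1]$.*

*Proof.* By (2.2), $g_r$ maps $[0,1]$ into itself. Let $r=\rho^2$ with $\rho\ge2$, and put $y=\rho x$. Then

$$\rho g_r(x)-1=\frac{ry(y-1)^2+(r-2)y^2+(ry-1)+y}{1+(r+2)y^2},$$

which is nonnegative for $y\ge1/r$. Hence $g_r$ maps $[\rho^{-3},1]$ into $[\rho^{-1},1]$. The steps with $\rho=2^{3^k}$, for $k=K-1,\dots,0$, therefore map $[2^{-3^K},1]$ into $[1/2,1]$.

By (2.2), each Halley step cubes $(1-x)/(1+x)$. After $K$ such steps, the distance from 1 is at most $2\cdot3^{-3^K}\le1/\mu_K$. ∎

It is not enough to replace each test by $S_K$. For example, consider Gaussian elimination with partial pivoting near

$$A=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\kappa_2(A)=1.$$

The row interchange is a selection with a parameter $\theta\in\{0,1\}$, and both values occur arbitrarily close to $A$. An accurate continuous replacement for $\theta$ takes the value $1/2$ at some nearby matrix. There both rows are replaced by their average, and the matrix becomes singular.

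## 3. Removing the tests.

We will use the argument of this section twice. For this reason we allow root steps from the start, under the following hypothesis, which is vacuous for an algorithm without root steps.

**(H)** For each root step of the algorithm and each $K\ge1$, there is a rational program with at most $wK$ operations that approximates the step to within $1/\mu_K$ whenever all $|c_i|\le\mu_K$.

### 3.1. Simulation away from ties.

We first remove divisions by storing each value as a pair $(n,m)$, with $m\ne0$, that represents $n/m$. An arithmetic step costs at most four operations, and a test becomes $(\operatorname{sign}(nm),1)$.

For a root step applied to a polynomial $p$ with $c_i=n_i/m_i$, put $m=\prod_i m_i^2>0$. The monic polynomial $m^dp(z/m)$ has the coefficients

$$m^{d-i-1}n_im_i\prod_{j\ne i}m_j^2,$$

which can be formed from partial products with $O(d)$ multiplications. We apply to it a *doubled* root step, which returns twice the real part, and we use the denominator $2m$.

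Thus an algorithm of size $T$ for $f$ has a *normal form* of size $s=O(T)$. The normal form has no divisions, has the same number of tests, and has doubled root steps of the same degrees. It produces two values $P$ and $Q\ne0$ with $f=P/Q$ on $B_2$.

Put $\Lambda=4^{2^s}$. If the earlier values are bounded by $M\ge4$, then the next one is bounded by $M^2$. For a doubled root step, this follows from the bound $1+M$ on the zeros. Hence all values are bounded by $\Lambda$ on $B_2$.

We call an input *$\tau$-separated* if each value of the normal form at that input is either zero or at least $\tau$ in modulus.

**LEMMA 3.1.** *Let the normal form have $q$ tests and $\nu$ root steps, and assume* (H). *Let $0<\tau\le1$ and $0<\eta\le\tau/6$. There is a rational program with $O((1+q+\nu w)(s+L(\eta)))$ operations whose outputs $\widehat P,\widehat Q$ are bounded by $\Lambda$ on all of $B_2$ and are within $\eta$ of $P,Q$ at every $\tau$-separated input in $B_2$.*

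*Proof.* Let $\gamma=1/\mu_K$, where $K$ is the least integer with

$$(9s\Lambda)^s\gamma^{2^{-s}}\le\eta. \tag{3.1}$$

Then $K=O(s+L(\eta))$ and $\gamma\le\tau/(6\Lambda)$. In particular, $\mu_K\ge\Lambda$. Replace each doubled root step by twice the program in (H), and replace each test by

$$\Theta(v)=\frac12\left[S_K\!\left(\frac{2v-\tau}{3\Lambda}\right)+S_K\!\left(\frac{2v+\tau}{3\Lambda}\right)\right].$$

We have $|\Theta(v)|\le1$ for $|v|\le\Lambda$, and $2(1+M)+2\gamma\le M^2$ for $M\ge4$. Hence the bound $\Lambda$ holds for all values of the new program, at every input in $B_2$.

Now fix a $\tau$-separated input. Let $d_i$ be the degree of step $i$ if it is a root step, and let $d_i=1$ otherwise. Define

$$e_0=\gamma,\qquad e_i=9s\Lambda\,e_{i-1}^{1/d_i}.$$

Since $\prod_i d_i\le2^s$, inequality (3.1) gives $\gamma\le e_{i-1}\le e_i\le\eta$. We show by induction that the first $i$ values have errors at most $e_i$.

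An arithmetic step has error at most $2\Lambda e_{i-1}\le e_i$. By (2.1), a doubled root step has error at most $8d_i\Lambda e_{i-1}^{1/d_i}+2\gamma\le e_i$.

For a test with exact argument $v$, the computed argument $\widehat v$ is within $\tau/6$ of $v$. Hence both numbers $2\widehat v\pm\tau$ have modulus at least $\tau/2$. They have opposite signs if $v=0$, and both have the sign of $v$ if $|v|\ge\tau$. Lemma 2.1 gives $|\Theta(\widehat v)-\operatorname{sign}(v)|\le\gamma\le e_i$. ∎

### 3.2. Locating the ties.

A single polynomial controls the separation along all branches. This polynomial is never computed.

**LEMMA 3.2.** *There are a nonzero polynomial $F\in\mathbb Z[x]$ of degree at most $2^{O(s)}$ and a number $1\le\Gamma\le2^{2^{O(s)}}$ with the following property. If $y\in B_2$ and $|F(y)|\ge\tau_0$, where $0<\tau_0\le1$, then $y$ is $(\tau_0/\Gamma)$-separated.*

*Proof.* For $x\in\mathbb C^N$, define a *run* by executing the normal form with two freedoms. A test may return any of $-1,0,1$. A doubled root step may return $\lambda_i+\lambda_j$ for any of the $d^2$ ordered pairs of zeros of its current polynomial. Counted with multiplicity, the number of runs is independent of $x$ and is at most $4^s$. For real $x$, the actual computation is one of the runs.

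Let $H$ be an integer polynomial in the values of the steps and in an extra variable $z$. We claim that the product of $H$ over all runs belongs to $\mathbb Z[x,z]$. Indeed, the product over the choices at the last step is an integer polynomial in $z$ and the earlier values. This is clear for arithmetic steps and tests. For a root step, it follows from the theorem on symmetric polynomials, because the polynomial is monic. The claim follows by eliminating the steps in reverse order.

Take $H=\prod_v(z-v)$, where $v$ ranges over the values of all steps. We obtain $\Phi\in\mathbb Z[x,z]$, monic in $z$ of degree $J\le s4^s$, such that every actual value at $y$ is a zero of $\Phi(y,\cdot)$.

If $x\in\mathbb C^N$ and $\|x\|_\infty\le\rho$ with $\rho\ge4$, then all values in all runs are bounded by $\rho^{2^s}$. Hence the moduli of the coefficients of $\Phi(x,\cdot)$ sum to at most $(1+\rho^{2^s})^J$. By Cauchy's estimates, these coefficients have degree at most $2^sJ$ in $x$. On $B_2$, their moduli sum to at most $\Gamma=(1+\Lambda)^J$.

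Write $\Phi=z^e(F(x)+F_1(x)z+\cdots)$, where $F$ is not the zero polynomial. If $v$ is a value at $y$ with $0<|v|\le1$, then $\Phi(y,v)=0$ gives $|F(y)|\le\Gamma|v|$. ∎

### 3.3. Avoiding the ties.

We next find a few fixed shifts of which the majority are good for every input. It is essential that their number not depend on the degree of $F$.

We use Warren's bound [20] in the form given in [9]: $M\ge N$ real polynomials of degree at most $D$ in $N$ variables have at most $(8eDM/N)^N$ sign patterns in $\{-1,0,1\}^M$. Counting arguments of this kind are used in [6] to remove randomness from real computations.

**LEMMA 3.3.** *Let $F\in\mathbb Z[x]$ be nonzero and of degree at most $D$, where $D\ge1$, and let $0<\delta\le1$. There are $h_1,\dots,h_{2N+1}\in[0,\delta]^N$ and $\tau_0\in(0,1]$ with $L(\tau_0)=O(N\log(2D)+L(\delta))$ such that, for every $x\in\mathbb R^N$,*

$$|F(x+h_j)|\ge\tau_0\quad\text{for at least }N+1\text{ indices }j.$$

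*Proof.* Put

$$E=(D+1)^N,\qquad M=2(176D)^NE^{N+1},\qquad\tau_0=\left(\frac{\delta}{2M}\right)^E,$$

and let $h(t)=(t,t^{D+1},\dots,t^{(D+1)^{N-1}})$.

In $F(x+h(t))$, distinct monomials of $F$ contribute polynomials in $t$ of distinct degrees, all less than $E$. Hence, for every $x$, the leading coefficient in $t$ is a nonzero integer. Factoring over $\mathbb C$, we see that $|F(x+h(t))|<\tau_0$ is possible only at a distance less than $\delta/(2M)$ from a zero.

Consider the grid $t=i\delta/M$, $1\le i\le M$. Each zero is that close to at most one grid point. Therefore the set

$$Z_x=\{t\text{ in the grid}:|F(x+h(t))|<\tau_0\}$$

has fewer than $E$ elements. It is determined by the signs of the $M$ polynomials $F(x+h(t))^2-\tau_0^2$ in $x$. By Warren's bound, at most $(44DM)^N$ different sets $Z_x$ occur.

Draw $t_1,\dots,t_{2N+1}$ independently and uniformly from the grid. The probability that some $Z_x$ contains $N+1$ of the draws is at most

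$$(44DM)^N\binom{2N+1}{N+1}\left(\frac EM\right)^{N+1}\le\frac{(176D)^NE^{N+1}}{M}=\frac12.$$

For any other outcome, the shifts $h_j=h(t_j)$ have the required property. ∎

We now take the median of the shifted computations. A median of shifted copies was used in [12] to remove a grid of exceptional strips from neural network approximations.

**THEOREM 3.4.** *Let $f$ be computed on $B_2$ by an algorithm of size $T$ with $q$ tests and $\nu$ root steps, and assume* (H). *For all $\delta,\epsilon\in(0,1]$, there is a rational program that satisfies* (1.1) *and has*

$$O\big(N(N+q+\nu w)(NT+L(\delta\epsilon))\big) \tag{3.2}$$

*operations. The implied constant is absolute.*

*Proof.* Take $F$ and $\Gamma$ from Lemma 3.2, and take $h_j$ and $\tau_0$ from Lemma 3.3. Put

$$\tau=\tau_0/\Gamma,\qquad\eta=\frac{\epsilon\tau^3}{24\Lambda}.$$

Then $L(\eta)=O(NT+L(\delta\epsilon))$. With $\widehat P,\widehat Q$ from Lemma 3.1, define

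$$G=\frac{\widehat P\widehat Q}{\widehat Q^2+\eta}.$$

On all of $B_2$, this is well defined and $|G|\le W:=\Lambda^2/\eta$. At a $\tau$-separated input, we have $|Q|\ge\tau$ and $|\widehat Q|\ge\tau/2$. Hence

$$|G-f|\le\left|G-\frac{\widehat P}{\widehat Q}\right|+\left|\frac{\widehat P}{\widehat Q}-\frac PQ\right|\le\frac{8\Lambda\eta}{\tau^3}+\frac{4\Lambda\eta}{\tau^2}\le\frac\epsilon2.$$

Let $x\in B_1$. At least $N+1$ of the $2N+1$ points $x+h_j\in B_2$ are $\tau$-separated. At these points, $G(x+h_j)$ lies in the interval given by (1.1) with $\epsilon/2$ in place of $\epsilon$. The median of all the numbers $G(x+h_j)$ therefore lies in that interval.

It remains to compute the median without tests. Bubble sort uses a fixed sequence of $N(2N+1)$ comparators

$$(a,b)\mapsto\frac{a+b}2\mp\frac{|a-b|}2.$$

Replace $|v|$ by $vS_K(v/(2W))$. For $|v|\le2W$, this number lies in $[0,|v|]$ and differs from $|v|$ by at most $2W/\mu_K$. The outputs of a modified comparator thus stay between its inputs, and each has error at most $W/\mu_K$.

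Exact comparators are nonexpansive in the maximum norm, so the total error is at most $N(2N+1)W/\mu_K$. This is at most $\epsilon/2$ for some $K=O(NT+L(\delta\epsilon))$. Adding the costs of the comparators and of the $2N+1$ copies of $G$ gives (3.2). ∎

*Remark 1.* The only nonexplicit part of the construction is the choice of shifts. A random choice works for all inputs simultaneously with probability at least $1/2$.

*Remark 2.* For fixed $N$ and $q$ and no root steps, the bound (3.2) is linear in $T$. An approximation algorithm with $O(L(\epsilon))$ arithmetic steps therefore keeps this order, provided that its number of tests is independent of $\epsilon$. We now construct such an algorithm for a root step.

## 4. Removing the root steps.

### 4.1. A dynamically weighted root finder.

Suppose that a positive zero is known to lie in $[1/\mu_K,\mu_K]$. Bisection of the exponent finds its order of magnitude with $K$ tests. When the coefficients have one sign change, a weighted iteration does the same without tests. As in the DWH iteration, the weights follow a schedule that depends only on the initial interval.

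**LEMMA 4.1.** *Let $g=v-u$ have degree at most $m$, where $u$ and $v$ are nonzero polynomials with nonnegative coefficients and every exponent in $u$ is smaller than every exponent in $v$. Then $g$ has exactly one positive zero $t_*$, and $g(t)$ has the sign of $t-t_*$ for $t>0$. If $t_*\in[1/\mu_K,\mu_K]$, then a number $t>0$ with $|t/t_*-1|\le1/\mu_K$ can be computed from the coefficients of $u$ and $v$ with $O(m(K+\log 2m))$ arithmetic steps and $O(\log 2m)$ tests.*

*Proof.* For $t>0$, the quantities $tu'/u$ and $tv'/v$ are weighted averages of the exponents in $u$ and in $v$, respectively. Hence

$$tv'/v-tu'/u\ge1. \tag{4.1}$$

It follows that $u/v$ decreases strictly from $\infty$ to $0$, which proves the first assertion. It also follows that $tu/v$ is nonincreasing. Write $\xi=t/t_*$. The computation has three phases.

*Weighted phase.* Starting from $t=1$, perform

$$t\leftarrow t\,\frac{v(t)+\lambda_ku(t)}{\lambda_kv(t)+u(t)},\qquad\lambda_k=2\mu_{k-1},\qquad k=K,K-1,\dots,1. \tag{4.2}$$

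The multiplier is $\psi(u/v)$, where $\psi(r)=(1+\lambda_kr)/(\lambda_k+r)$. This function is increasing, exceeds $1/\lambda_k$, and satisfies $\psi(1/r)=1/\psi(r)$.

If $\xi\ge1$, then $u/v\le1/\xi$, so the new ratio $\xi'$ satisfies

$$\frac1{\lambda_k}\le\xi'\le\frac{\xi(\xi+\lambda_k)}{\lambda_k\xi+1}\le\frac{\xi}{\lambda_k}+1.$$

If $\xi\le1$, the same inequalities hold for $1/\xi$ and $1/\xi'$. Consequently,

$$\max\{\xi,1/\xi\}\le4\mu_k\quad\Longrightarrow\quad\max\{\xi',1/\xi'\}\le2\mu_{k-1}+1\le4\mu_{k-1}.$$

After (4.2), we have $1/8\le\xi\le8$.

*Bisection phase.* The interval $[t/8,8t]$ contains $t_*$ and has length at most $64t_*$. After $\lceil\log_2(512m^2)\rceil$ bisections, we have $|\xi-1|\le1/(8m^2)$. These are the only tests.

*Newton phase.* Put $V=u(t_*)=v(t_*)$. By (4.1), $t_*g'(t_*)\ge V$. For $|\xi-1|\le1/(8m^2)$, termwise differentiation gives

$$t_*^2|g''(t)|\le m^2\left(1+\frac1{8m^2}\right)^m2V\le4m^2V,$$

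and hence $t_*g'(t)\ge V/2$. A Newton step therefore satisfies $|\xi'-1|\le4m^2|\xi-1|^2$. Initially $4m^2|\xi-1|\le1/2$, so $K$ Newton steps give $4m^2|\xi-1|\le1/\mu_K$. ∎

The next lemma produces polynomials with one sign change. It is a form of the generalized Taylor formulas of real algebra (see [11]). We say that a function *keeps its sign* on an interval if it is nonnegative throughout or nonpositive throughout.

**LEMMA 4.2.** *Let $p$ have degree at most $m$, and suppose that each of $p',\dots,p^{(m)}$ keeps its sign on $[a,b]$. If $p(a)<0<p(b)$, then*

$$g(t)=(1+t)^m\,p\!\left(\frac{a+bt}{1+t}\right) \tag{4.3}$$

*has the form $v-u$ required in Lemma* 4.1.

*Proof.* We have $g(t)=\sum_i\binom mi\beta_it^i$, where the $\beta_i$ are the Bernstein coefficients of $p$ on $[a,b]$. In particular, $\beta_0=p(a)$ and $\beta_m=p(b)$. It suffices to show that the hypothesis on the derivatives makes the sequence $\beta_i$ monotone.

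This is clear for $m=1$. For $m>1$, the Bernstein coefficients of $p'$ are $m(\beta_{i+1}-\beta_i)/(b-a)$. By induction, they are monotone, so they lie between $p'(a)$ and $p'(b)$. These two numbers do not have opposite signs. Hence the differences $\beta_{i+1}-\beta_i$ are all nonnegative or all nonpositive. ∎

### 4.2. A rational program for a root step.

**LEMMA 4.3.** *For every root step of degree $d$ and every $K\ge1$, there is a rational program with $(2d)^{O(1)}K$ operations that approximates the step to within $1/\mu_K$ whenever all $|c_i|\le\mu_K$.*

*Proof.* Put $\mu=\mu_K\ge4$ and $\eta=\mu^{-2}$. Write the coefficient vector as $c=\mu x$ with $x\in B_2\subset\mathbb R^d$. Let $z_*=z_*(x)$ be the value of the root step. Then $|z_*|\le1+2\mu\le\mu^2$. We first approximate $z_*$ using arithmetic and a number of tests independent of $K$.

Let $C$ be the companion matrix of the given polynomial. Let $P$ be the characteristic polynomial of $(C\otimes I+I\otimes C)/2$, of degree $m=d^2$. Its zeros are the numbers $(\lambda_i+\lambda_j)/2$, where the $\lambda_i$ are the eigenvalues of $C$. Hence $P(z_*)=0$. The Faddeev–LeVerrier recurrence computes $P$ in $(2d)^{O(1)}$ arithmetic steps.

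For any real $t$, we can decide whether $z_*<t$ by counting the $\lambda_i$ with real part less than $t$. The Routh–Hurwitz procedure, including its singular cases, does this with $(2d)^{O(1)}$ arithmetic steps and tests [7, Chap. XV].

**Root algorithm:**

1. Set $[a,b]=[-\mu^2,\mu^2]$.
2. For $j=m-1,\dots,0$, put $p=P^{(j)}$. If $p(a)p(b)<0$, compute $\widetilde\zeta$ within $\eta$ of the zero $\zeta$ of $p$ in $(a,b)$, and proceed as follows:
   - if $z_*<\widetilde\zeta-\eta$, set $b=\widetilde\zeta-\eta$;
   - if $z_*\ge\widetilde\zeta+\eta$, set $a=\widetilde\zeta+\eta$;
   - otherwise, return $\widetilde\zeta$.
3. Return $a$ if $z_*<b$, and return $b$ otherwise.

We claim that, before stage $j$, the interval contains $z_*$ and each of $P^{(j+1)},\dots,P^{(m)}$ keeps its sign on it. This holds initially because $P^{(m)}$ is constant.

Under the claim, $p$ is monotone on $[a,b]$. If $p(a)p(b)\ge0$, then $p$ already keeps its sign. Otherwise $\zeta$ is unique. Unless the algorithm returns, the new interval then contains $z_*$ and lies in $[a,\zeta]$ or in $[\zeta,b]$. This proves the claim by induction.

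A number returned in step 2 is within $\eta$ of $z_*$. In step 3, the nonconstant polynomial $P$ is monotone, keeps its sign, and vanishes at $z_*$. Hence $z_*$ is an endpoint, and the answer is exact.

To compute $\widetilde\zeta$, replace $p$ by $-p$ if necessary and form (4.3). With $m+1$ tests, split it as $v-u$. Its positive zero $t_*$ satisfies $\zeta=(a+bt_*)/(1+t_*)$. The signs of $g(\mu^{-8})$ and $g(\mu^8)$ distinguish three cases.

- If $t_*\le\mu^{-8}$, take $\widetilde\zeta=a$.
- If $t_*\ge\mu^8$, take $\widetilde\zeta=b$.
- Otherwise, apply Lemma 4.1 with $K+3$ in place of $K$, and take $\widetilde\zeta=(a+bt)/(1+t)$.

In every case, $|\widetilde\zeta-\zeta|\le(b-a)\mu^{-8}\le\eta$.

To put this procedure in the form of section 2.1, execute all $m$ stages and select the results. Whenever the solver of Lemma 4.1 is not needed, give it the data $u=1$, $v=t$. Then no division by zero occurs. The weights are generated by repeated squaring. We obtain an algorithm without root steps, with $(2d)^{O(1)}$ tests and size $(2d)^{O(1)}K$, that approximates $z_*$ to within $\eta$ on $B_2$.

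Apply Theorem 3.4 to this algorithm, with $\epsilon=\eta$ and $\delta=\mu^{-1}(8d\mu^3)^{-d}$. Hypothesis (H) is vacuous here, and $L(\delta\eta)=O(K+\log 2d)$. The resulting program therefore has $(2d)^{O(1)}K$ operations.

By (2.1), changing $x$ by at most $\delta$ changes $z_*$ by at most $8d\mu(\mu\delta)^{1/d}=\eta$. The total error on $B_1$ is thus at most $3\eta\le1/\mu$. ∎

We can now prove the main result.

**THEOREM 4.4.** *There is an absolute constant $c$ with the following property. Let $f$ be computed on $B_2$ by an algorithm of size $T$ with arithmetic steps, tests, and root steps. For all $\delta,\epsilon\in(0,1]$, there is a rational program $R$ with at most $T^cL(\delta\epsilon)$ operations such that*

$$\inf_{\|y-x\|_\infty\le\delta}f(y)-\epsilon\le R(x)\le\sup_{\|y-x\|_\infty\le\delta}f(y)+\epsilon\qquad\text{for all }x\in B_1.$$

*Proof.* By Lemma 4.3, hypothesis (H) holds with $w=T^{O(1)}$. Apply Theorem 3.4, and note that $N,q,\nu\le T$ and $T\ge2$. ∎

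*Remark 3.* Smale [19] proved that listing approximations to all complex zeros of a complex polynomial requires branching. There is no conflict with Theorem 4.4. Any rule for ordering these zeros has jumps, and (1.1) promises no accuracy near a jump.

## 5. Semialgebraic functions and examples.

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We say that it is *defined over $\mathbb Q$* if the polynomials can be taken with integer coefficients. We use the following standard facts [3, Chap. 2].

- Quantifiers over real variables can be eliminated, and this preserves being defined over $\mathbb Q$.
- A continuous semialgebraic function on a compact set has a continuous semialgebraic extension to $\mathbb R^N$, and the extension is Hölder continuous on compact sets.
- A semialgebraic function of one variable grows at most polynomially at infinity. If it tends to zero as $\rho\to0^+$, then it is $O(\rho^\theta)$ for some $\theta>0$.
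- The set of discontinuities of a semialgebraic function on an open set has empty interior.

**THEOREM 5.1.** *Let $X\subset\mathbb R^N$ be bounded and semialgebraic, and let $f:X\to\mathbb R$ be continuous and semialgebraic. In the following statements, $0<\epsilon\le1$, and $C$ depends only on $X$, $f$, and, in* (b), *the function $\kappa$.*

(a) *If $X$ is compact, then a rational program with at most $CL(\epsilon)$ operations approximates $f$ to within $\epsilon$ on $X$.*

(b) *Let $\kappa:X\to[1,\infty)$ be continuous and semialgebraic, with compact sublevel sets. For each $\kappa_0\ge1$, a rational program with at most $CL(\epsilon/\kappa_0)$ operations approximates $f$ to within $\epsilon$ on $\{x\in X:\kappa(x)\le\kappa_0\}$.*

(c) *Suppose that $X$ contains a closed segment on which $f$ is not a rational function. Then every rational program that approximates $f$ to within $\epsilon$ on that segment has at least $L(\epsilon)-C$ operations, whatever real constants it stores.*

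*Proof.* (a) Scale $X$ into $B_1$ and extend $f$ to $B_2$. There are positive integers $C_0$ and $m$ such that

$$|f(x)|\le C_0,\qquad|f(x)-f(y)|\le C_0\|x-y\|_\infty^{1/m}\qquad(x,y\in B_2). \tag{5.1}$$

We first show that every semialgebraic function $f$ on $B_2$ defined over $\mathbb Q$, continuous or not, is computed by an algorithm. Let its graph be described by the signs of integer polynomials $P_i(x,z)$. For each $x$, some $P_i(x,\cdot)$ is a nonzero polynomial that vanishes at $f(x)$. Otherwise all signs would be constant near $z=f(x)$, and the graph would contain a vertical segment.

Using tests, we make each nonzero $P_i(x,\cdot)$ monic of a fixed degree, by dividing by its leading coefficient and multiplying by a power of $z$. Root steps then give a list of numbers that includes $f(x)$, and further tests select the number that lies on the graph.

If the extension in (5.1) is defined over $\mathbb Q$, then Theorem 4.4, with tolerance $\epsilon/2$ and $\delta=(\epsilon/2C_0)^m$, proves (a).

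In general, the coefficients describing $f$ are algebraic over $\mathbb Q(c)$ for some $c\in(-1,1)^k$ with algebraically independent coordinates. Hence $f=G(\cdot,c)$ for a semialgebraic function $G$ defined over $\mathbb Q$. Here we set $G(\cdot,c')=0$ if the defining formula at $c'$ does not give a function on $B_2$ satisfying (5.1).

No nonzero integer polynomial vanishes at $c$. Therefore a semialgebraic set defined over $\mathbb Q$ that contains $c$ contains a neighborhood of $c$. For rational $x$, the discontinuities of $G(x,\cdot)$ form a set defined over $\mathbb Q$ with empty interior, so $G(x,\cdot)$ is continuous at $c$. Together with the uniform bound (5.1), this shows that

$$\omega(\rho)=\sup\{|G(x,c')-G(x,c)|:x\in B_2,\ \|c'-c\|_\infty\le\rho\}$$

tends to zero with $\rho$. Since $\omega$ is semialgebraic, $\omega(\rho)=O(\rho^\theta)$ for some $\theta>0$.

Choose $\delta$ with $\omega(\delta)+C_0\delta^{1/m}\le\epsilon/2$ and $L(\delta)=O(L(\epsilon))$. Apply Theorem 4.4 to $G$ in $N+k$ variables, with tolerance $\epsilon/2$, and store the coordinates of $c$ as constants. This proves (a).

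(b) The maximum of $|f|$ on $\{\kappa\le t\}$, taken as zero if the set is empty, is a nondecreasing semialgebraic function of $t$. Hence $|f|\le C_1\kappa^{m-1}$ for some $C_1$ and some integer $m\ge1$.

Put $u=\kappa^{-m}$. Since $\kappa$ is continuous and its sublevel sets are compact, $X$ is open in $\overline X$, and $\kappa\to\infty$ at the points of $\overline X\setminus X$. Thus $uf$ and $u$, extended by zero, are continuous on the compact set $\overline X$.

By (a), they can be approximated by programs $R_1$ and $R_2$ to within $\eta=\epsilon\kappa_0^{-2m}/(2+2C_1)$, with $O(L(\epsilon/\kappa_0))$ operations. Where $\kappa\le\kappa_0$, we have $R_2\ge\kappa_0^{-m}/2$, and

$$|R_1/R_2-f|\le2\kappa_0^m\eta(1+|f|)\le\epsilon.$$

(c) This is proved in Appendix A. ∎

For each fixed $n$, Theorem 5.1 applies on bounded sets of $n\times n$ matrices to the numerical radius, the distance to instability, and the entries of the nearest correlation matrix. It gives no useful bound on the dependence on $n$. In the next two examples, this dependence is polynomial. In both, $A\in\mathbb R^{n\times n}$ has entries in $[-1,1]$, and $n\ge2$.

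*Example 1.* The coefficients of the characteristic polynomial of $A$ are bounded by $(1+n)^n$, and a rational program computes them in $n^{O(1)}$ operations. By Lemma 4.3, the ordered real parts of the eigenvalues can be computed to within $\epsilon$ by a rational program with $n^{O(1)}L(\epsilon)$ operations. This includes the spectral abscissa and the eigenvalues of a symmetric matrix. Applied to $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$, it gives the singular values. No gap is assumed, and $A$ may be defective.

*Example 2.* Consider the matrix sign function on the set of all such $A$ with

$$\max_{\omega\in\mathbb R}\|(A-i\omega I)^{-1}\|_2\le\kappa, \tag{5.2}$$

where $\kappa\ge1$. We show that a rational program with $n^{O(1)}L(\epsilon/\kappa)$ operations computes every entry of $\operatorname{sign}(A)$ to within $\epsilon$.

As in section 2.1, root steps give a list of $2n^2$ complex numbers that contains all eigenvalues. Let $p_+(z)$ be the product of $(z-\lambda)^n$ over the members $\lambda$ of the list that are eigenvalues with positive real part. Define $p_-$ in the same way for negative real parts.

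On the invariant subspace of the right half-plane, $p_+(A)$ vanishes and $p_-(A)$ is invertible. On that of the left half-plane, the roles are reversed. Hence

$$\operatorname{sign}(A)=(p_-(A)-p_+(A))(p_-(A)+p_+(A))^{-1}.$$

Returning zero when there is an eigenvalue on the imaginary axis, we obtain an algorithm of size $n^{O(1)}$.

Now let $A'$ have entries in $[-2,2]$ and satisfy $\|A'-A\|_2\le1/(2\kappa)$. Its resolvent is bounded by $2\kappa$ on the imaginary axis, and

$$\operatorname{sign}(A)-\operatorname{sign}(A')=\frac1\pi\int_{-\infty}^\infty(A-i\omega I)^{-1}(A'-A)(A'-i\omega I)^{-1}\,d\omega.$$

For $|\omega|\ge4n$, both resolvents are bounded by $2/|\omega|$. The right-hand side therefore has norm at most $6n\kappa^2\|A'-A\|_2$. Theorem 4.4, applied to each entry with tolerance $\epsilon/2$ and $\delta=\epsilon/(12n^2\kappa^2)$, proves the assertion.

No iteration of the usual matrix form with preassigned weights has this dependence on $\kappa$. Suppose that a scalar rational function $r$ satisfies $\|r(A)-\operatorname{sign}(A)\|_2\le1/2$ under (5.2). Normal $2\times2$ blocks show that

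$$|r(\pm1/\kappa+i\omega)\mp1|\le1/2\qquad(|\omega|\le1).$$

In the metric $|dw|/(1+|w|^2)$, the image under $r$ of each horizontal segment between these two lines has length at least $2\arctan(1/2)>0.9$. The Riemann sphere has area $\pi$ in this metric. The Cauchy–Schwarz inequality therefore gives

$$\pi\deg r\ge\int_{-1}^1\int_{-1/\kappa}^{1/\kappa}\frac{|r'(t+i\omega)|^2}{(1+|r(t+i\omega)|^2)^2}\,dt\,d\omega\ge0.81\,\kappa.$$

A sum, product, or inverse at most doubles the largest degree obtained so far. Hence such an iteration needs at least $\log_2\kappa-2$ matrix operations. The program above avoids this bound because it works with the entries of $A$.

## 6. Conclusion.

We have shown that the doubly logarithmic, branch-free convergence of the DWH iteration extends to every continuous semialgebraic function on a compact set, and to bounded semialgebraic problems with a suitable condition number. If a problem has a finite algorithm with tests and root extractions, then the cost is polynomial in the size of that algorithm and linear in $\log\log(1/\delta\epsilon)$. The construction uses the DWH iteration, a second dynamically weighted iteration for polynomials with one sign change, and a median of $2N+1$ shifted computations. It remains open which of these problems have programs of the same order that are also stable in floating-point arithmetic.

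## Appendix A: The lower bound.

We prove Theorem 5.1(c). The idea that very fast rational approximation forces single-valuedness is classical (see [10]).

Let $\varphi$ be the restriction of $f$ to the segment, parametrized by $[0,1]$. On the segment, a program with $s$ operations computes a rational function $U/V$ with $\deg U,\deg V\le n=2^s$. It suffices to show that its maximum error $\epsilon$ satisfies $\epsilon\ge C^{-n}$. Here and below, $C$ denotes constants that depend only on $\varphi$.

Outside finitely many points, $\varphi$ is analytic and algebraic. Each of its analytic pieces can be continued along every path in $\mathbb C$ that avoids a fixed finite set. Suppose that all continuations of all pieces gave the same germ at each point. They would then define a single-valued algebraic function, which is rational, and by continuity this function would equal $\varphi$ on $[0,1]$. This is excluded. Hence there are a closed disk $\Delta$ and two continuations $\varphi_1,\varphi_2$ that differ at every point of $\Delta$.

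Assume $\epsilon\le1$, and normalize $\max_{[0,1]}|V|=1$. Then $|U|\le C$ and $|U-\varphi V|\le\epsilon$ on $[0,1]$. By Bernstein's inequality, a polynomial of degree at most $n$ that is bounded by one on a fixed segment or disk is bounded by $C^n$ on any fixed compact set. Hence the continuations of $U-\varphi V$ are bounded by $C^n$ on two fixed finite chains of disks leading to $\Delta$.

Applying the two-constants theorem along these chains, we obtain a number $\theta>0$, depending only on the chains, such that

$$|U-\varphi_iV|\le C^n\epsilon^\theta\quad\text{on }\Delta,\qquad i=1,2.$$

Subtracting and dividing by $|\varphi_1-\varphi_2|$ gives $|V|\le C^n\epsilon^\theta$ on $\Delta$. A second use of Bernstein's inequality gives

$$1=\max_{[0,1]}|V|\le C^n\epsilon^\theta.$$

Thus $\epsilon\ge C^{-2^s}$, and $s\ge L(\epsilon)-C$. ∎
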